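\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Top}{\mathrm{Top}}

\begin{document}

\title{Scheduling over Scenarios on Many Machines:\\ The Hardness of Beating Random Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Jobs are to be assigned once to $m$ identical machines so as to minimize the total cost over $k$ explicitly listed scenarios. We prove that, for every $\eps>0$ and every sufficiently large $m$, it is NP-hard to improve the approximation ratio of uniformly random assignment by a factor $1-\eps$. If processing times may depend on the scenario, this holds for \emph{every} symmetric norm of the machine loads. If scenarios are subsets of a fixed job set, it holds for the makespan, the $\ell_q$ norms and the total completion time. All these results follow from one gap theorem for unit jobs: even if some assignment gives each machine exactly one job in every scenario, it is NP-hard to do noticeably better than random in an $\eps$ fraction of the scenarios. We also show that, with $m$ part of the input, the best polynomial-time ratio for the sum of makespans in terms of $k$ is $(1\pm o(1))\ln k/\ln\ln k$, unless P${}={}$NP.
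\end{abstract}

\section{Introduction}

In scheduling over scenarios, jobs are assigned to machines before it is known which of them will have to be processed. The input lists the possible scenarios, and one assignment must serve them all. Feuerstein et al.~\cite{FMS} introduced this model for two machines. For the sum of makespans they showed that random assignment is a $3/2$-approximation, and that semidefinite programming does considerably better if scenarios have at most three jobs. Random assignment never looks at the scenarios. We ask how much an efficient algorithm gains by knowing them. The answer is that on many machines it gains nothing in the worst case.

For example, take two machines, four unit jobs, and the scenarios $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$. Separating the odd jobs from the even ones gives each machine exactly one job in every scenario. We call such an assignment \emph{perfect}. On two machines a perfect assignment is easy to find if there is one. On $m$ machines, a random assignment of $m$ unit jobs leaves about $m/e$ machines idle and has makespan about $\ln m/\ln\ln m$. We show that it is NP-hard to do noticeably better in any symmetric norm, even when a perfect assignment exists.

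Most known lower bounds concern the worst scenario. Minimizing the maximum makespan over $k$ scenarios is a case of {\sc Vector Scheduling}~\cite{CK}, which has $O(\log k/\log\log k)$-approximations~\cite{HS,IKKP}. Sandeep~\cite{San} proved that it is NP-hard to approximate within any power of $\log\log k$, and hard within $(\log k)^{1-\eps}$ unless NP has randomized quasi-polynomial algorithms; see also~\cite{GL}. One bad scenario, however, says little about the sum. For the sum of makespans the lower bounds in~\cite{FMS} are below $1.05$, and we know of no published bound that grows with $m$ or $k$. For the sum of total completion times, Bosman et al.~\cite{Bos} obtain the ratio $3/2-1/(2m)$ by random assignment.

A sum over scenarios can also be read as an expectation over correlated random jobs. For independent jobs, the expected makespan has a constant-factor approximation~\cite{KRT}, and general norms are studied in~\cite{IS}. Our results show that the constant factor does not survive correlation.

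In constraint satisfaction, optimality of random assignment is called approximation resistance, and Austrin and H{\aa}stad~\cite{AH} study it for all objectives at once. The usual route to such results~\cite{AM} starts from Unique Games, whose hardness has recently been announced~\cite{UG}. That route yields neither a perfect assignment nor a tight dependence on $k$, and we do not use it. Our scenarios descend from Feige's partition systems~\cite{Fei}, which have given thresholds of Poisson type for coverage and congestion problems~\cite{BFF,PG}.

We now define the problems. A \emph{subset scenario} is a subset of the job set $J$, in which job $j$ has a fixed processing time $p_j$. This is the model of~\cite{FMS}. A \emph{general scenario} specifies its own nonnegative processing time for every job. The input is a list of $k$ scenarios, possibly with repetitions. An assignment of $J$ to $m$ identical machines determines a load vector in $\mathbb{R}^m$ for each scenario.
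\begin{itemize}
\item {\bf SN} Minimize the sum of the norms of the $k$ load vectors. The norm is fixed and \emph{symmetric}, that is, invariant under permutations and sign changes of the coordinates.
\item {\bf SM} Minimize the sum of the $k$ makespans. This is SN for the $\ell_\infty$ norm.
\end{itemize}

In Section~\ref{sec:norms} we prove the gap theorem for a large fixed number of machines. We deduce that, with general scenarios and for every symmetric norm, it is NP-hard to beat the ratio of random assignment by a factor $1-\eps$. For subset scenarios we obtain the following thresholds as $m\to\infty$, where $\Pi$ is a Poisson variable of mean $1$:
\begin{enumerate}
\item $(1\pm o(1))\ln m/\ln\ln m$ for the makespan;
\item $(\E\,\Pi^q)^{1/q}$ for the $\ell_q$ norm, for each fixed $q\ge1$;
\item $3/2$ for the total completion time.
\end{enumerate}

In Section~\ref{sec:makespans} the number of machines is part of the input. We prove that SM is NP-hard to approximate within $(1-\eps)\ln k/\ln\ln k$, and we give a matching deterministic algorithm. The last section lists open questions, and the appendix contains two deferred proofs.

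\section{Minimizing Sum of Norms}\label{sec:norms}

For $p\in\mathbb{R}^m_{\ge0}$, let $Z(p)$ be the load vector obtained by assigning $m$ jobs of sizes $p_1,\dots,p_m$ to the $m$ machines independently and uniformly. Let $Z=Z(1,\dots,1)$. Write $\Top_j(v)$ for the sum of the $j$ largest entries of $v$, and for nonnegative vectors $u$ and $v\neq0$ put
\[
\theta(u,v)=\max_{1\le j\le m}\frac{\Top_j(u)}{\Top_j(v)} .
\]
By Ky Fan's dominance theorem~\cite{MOA}, $\|u\|\le\theta(u,v)\|v\|$ for every symmetric norm.

\begin{theorem}\label{thm:gap}
For every $\eps>0$ and every sufficiently large fixed $m$, it is NP-hard to distinguish the following cases, for unit jobs and subset scenarios of exactly $m$ jobs.
\begin{enumerate}
\item There is a perfect assignment.
\item For every assignment, the load vector $v$ satisfies $\E\,\theta(Z,v)\le1+\eps$ in all but an $\eps$ fraction of the scenarios. In these scenarios, $\|v\|\ge\E\|Z\|/(1+\eps)$ for all symmetric norms simultaneously.
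\end{enumerate}
\end{theorem}

We will use the following inequality twice. Let $\xi_1,\dots,\xi_n$ be independent, identically distributed random vectors that are independent of $Y$. Let $c_1,\dots,c_n\ge0$ have sum $c$, and let $\varphi$ be convex. Then
\begin{equation}\label{eq:merge}
\E\,\varphi\Big(Y+\sum_jc_j\xi_j\Big)\le\E\,\varphi(Y+c\,\xi_1),
\end{equation}
because the argument on the left is a convex combination of the vectors $Y+c\,\xi_j$.

\subsection{From Constraint Systems to Scenarios}\label{sec:red}

Each machine of the perfect assignment will correspond to a solution of a constraint system. Since all jobs must be scheduled, we need a family of solutions that uses every local configuration exactly once.

\begin{definition}
A \emph{system} consists of variables $x$ with finite label sets $\Sigma_x$, and a set $T$ of tests. Each test $t$ reads $Q$ distinct variables and accepts a set $V_t$ of $N_0$ labelings of them, called \emph{views}. If $t$ reads $x$, then all labels of $x$ occur equally often in $V_t$.

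The system is \emph{tiled} if there are $N_0$ labelings of all variables whose restrictions to each test $t$ are exactly the $N_0$ views in $V_t$.

It is \emph{$(\gamma,D)$-sound} if, for all sets $H_x\subseteq\Sigma_x$ of size at most $D$, at most $|T|/D$ tests have a view $\alpha$ with $\alpha(x)\in H_x$ for more than $\gamma Q$ of their variables.
\end{definition}

An instance of {\sc Label Cover} with $r$-bit labels is a bipartite multigraph with edge set $E$ and a relation on $\{0,1\}^r$ for every edge. Its value is the largest fraction of these relations satisfied by a labeling of the vertices.

\begin{lemma}\label{lem:system}
For every $\gamma>0$ there is a constant $c$ with the following property. Given {\sc Label Cover} with $r$-bit labels and an integer $D\ge2$, one can construct a system with $Q\le c$, $|T|\le(|E|rD)^c$ and $N_0\le(rD)^{cr^2}$, in time polynomial in these bounds and the input size. The system is tiled if the value is $1$, and $(\gamma,D)$-sound if the value is at most $D^{-c}$.
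\end{lemma}

The proof is in the appendix. Covering all views by means of zero knowledge is an idea of Feige and Kilian~\cite{FK}; see also~\cite{FHKS}.

Our reduction has three parameters: a number $\delta\le1/16$ that is a power of $1/2$, and integers $B\ge2$ and $K\ge1$. The integer $B$ is the makespan that we aim to force. Let $L$ be the power of two with $4B\le L<8B$, and put
\[
\gamma=\delta^2,\qquad A=L/\gamma,\qquad N=KN_0 .
\]
We take a system from Lemma~\ref{lem:system} with $D\ge L^2/\gamma^2$ and pad it. Labels become pairs $(z,a)$ with an \emph{index} $z\in[K]$. Each view $\alpha$ is replaced by the $K$ views $x\mapsto(z,\alpha(x))$. Now every test has $N$ views, $N_0$ of each index. Padding preserves tiledness. It also preserves soundness, as one sees by dropping the indices from the sets $H_x$. From now on $\Sigma_x$ and $V_t$ refer to the padded system. Since $|\Sigma_x|\le N$, we regard $\Sigma_x$ as a subset of $[N]$.

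\smallskip\noindent{\em Jobs and machines.}
There are $m$ machines, where $N\le m\le(1+\gamma)N$. There is a unit job $(t,\alpha)$ for each $t\in T$ and $\alpha\in V_t$. There are also $m-N$ unit dummy jobs.

\smallskip\noindent{\em Frames.}
Let $T_x$ be the set of tests that read $x$, and fix a prime $P$ between $\max\{L,|T|\}$ and twice that number. A \emph{frame} is a variable $x$ together with a list $t_1,\dots,t_L\in T_x$, generated as follows. Choose a uniform test, and let $x$ be a uniform one of its variables. Choose uniform $a_0,a_1\in\F_P$, and let $t_l$ be the member of $T_x$ numbered $((a_0+a_1l)\bmod P)\bmod|T_x|$. This gives $Q|T|P^2$ equally likely frames. Given $x$, the $t_l$ are pairwise independent, and each equals any given test with probability at most $2/|T_x|$.

\smallskip\noindent{\em Scenarios.}
A \emph{slot} of a frame is a pair $(l,\alpha)$ with $\alpha\in V_{t_l}$. It has \emph{position} $l$, \emph{label} $\alpha(x)$ and \emph{job} $(t_l,\alpha)$. A frame has $LN$ slots, $LN_0$ of each index. A function $h:[N]\to[L]$ \emph{selects} the slots with $h(\alpha(x))=l$. Distinct selected slots have distinct jobs. The scenario of the frame and $h$ consists of these jobs and all dummy jobs. Each label contributes $N/|\Sigma_x|$ selected slots, so the scenario has exactly $m$ jobs. Our two hardness proofs use different families of functions $h$.

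\begin{lemma}\label{lem:yes}
If the system is tiled, then one assignment is perfect for all frames and all $h$.
\end{lemma}
\begin{proof}
Let $\sigma_1,\dots,\sigma_N$ tile the system. Put job $(t,\alpha)$ on the machine $i$ for which $\sigma_i$ restricts to $\alpha$. Give each dummy job one of the remaining machines. In a scenario, machine $i\le N$ has exactly one job, namely that of test $t_l$ with $l=h(\sigma_i(x))$.
\end{proof}

In this assignment all slots of a machine carry the same label, so they exclude one another. For a sound system, no assignment can arrange much exclusion. Given an assignment and a frame, a \emph{piece} is a set of at most $A$ slots whose jobs are on one machine, and in which slots with equal labels have equal positions.

\begin{lemma}\label{lem:pieces}
Suppose that the system is $(\gamma,D)$-sound, and fix any assignment. In each frame one can choose at most $(1+3\gamma)N$ disjoint pieces so that, on average over the frames, at most $6\gamma LN$ slots are left uncovered.
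\end{lemma}
\begin{proof}
We ignore the dummy jobs. Call a job \emph{crowded} if its machine holds more than $A$ jobs of its test. Call a label $b$ of $x$ \emph{heavy} for machine $i$ if more than a $\gamma/L$ fraction of the tests $t\in T_x$ have an uncrowded job $(t,\alpha)$ on machine $i$ with $\alpha(x)=b$. Each test has at most $A$ uncrowded jobs on machine $i$. Hence $x$ has at most $AL/\gamma\le D$ heavy labels for $i$.

Apply soundness to the heavy labels of machine $i$. At most $A|T|/D$ of its uncrowded jobs have more than $\gamma Q$ heavy labels. Over all machines, these jobs form a fraction at most $2A/D\le\gamma$ of the $N|T|$ jobs. So, for a uniform job $(t,\alpha)$ and a uniform variable $x$ of $t$, the probability that the job is uncrowded and $\alpha(x)$ is heavy for its machine is at most $2\gamma$. In a random frame, $(x,t_l)$ takes each value with probability at most $2/(Q|T|)$. For a uniform slot of a random frame, the same event therefore has probability at most $4\gamma$.

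Delete every uncrowded slot for which some uncrowded slot in another position has the same machine and the same label. Condition on $x$, $t_l$ and a slot in position $l$ whose label is not heavy for its machine. By pairwise independence, it is deleted with probability at most $L\cdot2\gamma/L=2\gamma$. Thus at most $6\gamma LN$ slots are deleted on average.

Divide the remaining slots into classes. The uncrowded slots of a machine form one class. The crowded slots with a given machine and position form another, which has more than $A$ members if it is nonempty. There are at most $m+LN/A\le(1+2\gamma)N$ nonempty classes, and within a class equal labels have equal positions. Cut each class into sets of $A$ slots and at most one smaller set. This adds at most $LN/A=\gamma N$ to the count.
\end{proof}

\subsection{Proof of the Gap Theorem}

For an integer $s\ge0$, let $e_s(v)=\sum_i(v_i-s)_+$ be the total load above level $s$. We first bound these quantities from below, and then compare them with those of $Z$.

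\begin{proof}[of Theorem~\ref{thm:gap}]
Let $\eps<1$. We prove the bound $1+3\eps$, which suffices. The constant $\delta\le\eps/9$ is fixed at the end, and asymptotic notation refers to $m\to\infty$. Take
\[
B=\lceil(1-\delta)\ln m/\ln\ln m\rceil,\qquad D=L^2/\gamma^2,\qquad K=\lfloor m/N_0\rfloor .
\]
By the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, it is NP-hard to distinguish value $1$ from value at most $D^{-c}$ for {\sc Label Cover} with $r=O(\log D)$. Then $N_0\le\exp(O((\ln\ln m)^3))=m^{o(1)}$, so $N\le m\le(1+\gamma)N$ for large $m$. We list one scenario for every frame and every function $h:[N]\to[L]$. For fixed $m$ this takes polynomial time. Value $1$ gives a perfect assignment by Lemma~\ref{lem:yes}. Assume now that the system is sound, and fix an assignment.

\smallskip\noindent{\em Load above a level.}
By Lemma~\ref{lem:pieces} and Markov's inequality, the pieces cover at least $(1-\delta)LN$ slots in all but a $6\delta$ fraction of the frames. Fix such a frame, and add empty pieces if needed to have at least $N$ of them. Let $h$ be uniform, and let $X_W$ count the selected slots of piece $W$. The function $y\mapsto(y-s)_+$ is superadditive on $y\ge0$, so the load vector $v$ satisfies
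\[
e_s(v)\ge Y_s:=\sum_W(X_W-s)_+ .
\]
Within a piece, the slots of one label are selected together with probability $1/L$, and different labels are independent. Applying~\eqref{eq:merge} to one label at a time gives
\[
\E(X_W-s)_+\ge\beta_s(|W|),\qquad\text{where }\beta_s(w)=\E(\mathrm{Bin}(w,1/L)-s)_+ .
\]
The increments $\beta_s(w+1)-\beta_s(w)=\Pr[\mathrm{Bin}(w,1/L)\ge s]/L$ are nonnegative and nondecreasing. The average size of a piece is at least $(1-\delta)L/(1+3\gamma)\ge w_0:=\lfloor(1-2\delta)L\rfloor$. By Jensen's inequality, $\E Y_s\ge N\beta_s(w_0)$. For $s<B$ we have $w_0-s\ge L/2$, and hence
\begin{equation}\label{eq:beta}
\beta_s(w_0)\ge\binom{w_0}{s+1}L^{-s-1}(1-1/L)^L\ge\frac{2^{-s-3}}{(s+1)!}.
\end{equation}
In particular, $\E Y_s\ge N2^{-B-2}/B!=m^{\delta-o(1)}$.

Each term of $Y_s$ lies in $[0,A]$ and depends on $h$ at no more than $A$ labels. Each label occurs in at most $LN_0$ pieces. Therefore $\mathrm{Var}\,Y_s\le A^2LN_0\,\E Y_s=m^{o(1)}\E Y_s$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ we have $Y_s\ge(1-\delta)\E Y_s$ for all $s<B$. So all but a fraction $6\delta+o(1)\le\eps$ of the scenarios satisfy
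\begin{equation}\label{eq:excess}
e_s(v)\ge(1-2\delta)\,m\,\beta_s(w_0)\qquad\text{for all }0\le s<B .
\end{equation}

\smallskip\noindent{\em Comparison with $Z$.}
Fix a load vector $v$ that satisfies~\eqref{eq:excess}, and write $s'=s+\lfloor\eps s\rfloor$. If $s$ is the $j$th largest entry of $v$, then
\[
\Top_j(v)=js+e_s(v)\ge\max\{1,e_s(v)\},\qquad\Top_j(Z)\le js'+e_{s'}(Z).
\]
It follows that
\[
\theta(Z,v)\le1+\eps+\sum_{s\ge0}\Delta_s,\qquad\text{where }\Delta_s=\frac{\big(e_{s'}(Z)-(1+\eps)e_s(v)\big)_+}{\max\{1,e_s(v)\}} .
\]
Also $\E\,e_{s'}(Z)\le m\,\E\binom{Z_1}{s'+1}\le m/(s'+1)!$. Choose $s_0$, depending only on $\eps$, such that $\sum_{s\ge s_0}2^{s+4}(s+2)^{-\lfloor\eps s\rfloor}\le\eps$. We consider three ranges.

\smallskip\noindent{\em Case 1: $s\ge B$.} These terms have total expectation at most $2m/(B+\lfloor\eps B\rfloor+1)!=m^{1-(1+\eps)(1-\delta)+o(1)}=o(1)$.

\smallskip\noindent{\em Case 2: $s_0\le s<B$.} By~\eqref{eq:beta} and~\eqref{eq:excess}, $\E\Delta_s\le2^{s+4}(s+1)!/(s'+1)!$. These bounds sum to at most $\eps$.

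\smallskip\noindent{\em Case 3: $s<s_0$.} Let $\pi_s(\mu)=\E(\mathrm{Poisson}(\mu)-s)_+$, which is positive and continuous for $\mu>0$. We have $\E\,e_s(Z)/m\to\pi_s(1)$ and $\beta_s(w_0)\to\pi_s(1-2\delta)$. Fix $\delta$ so small that $(1+\eps)(1-2\delta)\pi_s(1-2\delta)>\pi_s(1)$ for all $s<s_0$. For large $m$, we get $(1+\eps)e_s(v)\ge\E\,e_s(Z)=\Omega(m)$, and so $\Delta_s\le|e_s(Z)-\E\,e_s(Z)|/e_s(v)$. Moving one job changes $e_s(Z)$ by at most $1$, so its variance is at most $m$ by the Efron--Stein inequality. Thus $\E\Delta_s=O(m^{-1/2})$.

\smallskip
Together, $\E\,\theta(Z,v)\le1+2\eps+o(1)\le1+3\eps$.
\end{proof}

\subsection{Optimality of the Randomized Algorithm}

For a symmetric norm on $\mathbb{R}^m$, define
\[
\rho=\max\big\{\E\|Z(p)\|\,/\,\|p\| : p\in\mathbb{R}^m_{\ge0},\ p\ne0\big\}.
\]
The maximum need not be attained by unit jobs, so we need a version of Ky Fan's theorem for jobs of different sizes. Fix $p$. Let $v$ be a nonnegative integer vector with sum at most $m$. Give the machines uniformly random disjoint sets of $v_1,\dots,v_m$ of the jobs $p_1,\dots,p_m$, and let $\Psi(v)$ be the expected norm of the load vector. Note that $\E\Psi(Z)=\E\|Z(p)\|$.

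\begin{lemma}\label{lem:fan}
If $u$ and $v$ are nonnegative integer vectors with sum $m$, then $\Psi(u)\le\theta(u,v)\Psi(v)$.
\end{lemma}
\begin{proof}
The function $\Psi$ is symmetric and nondecreasing in each coordinate. We claim that moving a unit from $v_1$ to $v_2$ does not increase it if $v_1\ge v_2+2$. Split the jobs of machine~1 at random into a set of $v_2$ jobs, a single job, and the rest, with total sizes $a$, $b$ and $c$. Let $a'$ be the load of machine~2. Condition on everything except which of the two sets of $v_2$ jobs lies on which machine. Let $G(y)$ be the norm when the two machines have loads $y$ and $a+a'+b+c-y$. By symmetry of the norm, the conditional expectation is $\frac12(G(a+b+c)+G(a))$. After the single job is moved, it is $\frac12(G(a+c)+G(a+b))$. The claim follows because $G$ is convex.

Any nonnegative integer vector $u'$ with $\Top_j(u')\le\Top_j(v)$ for all $j$ can be reached from $v$ by such moves, permutations and decreases of coordinates~\cite{MOA}. Hence $\Psi(u')\le\Psi(v)$ for all these vectors.

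Let $\theta=\theta(u,v)\ge1$. The point $u/\theta$ lies in
\[
\Big\{y: 0\le y\le u,\ \sum_{i\in I}y_i\le\Top_{|I|}(v)\text{ for all }I\subseteq[m]\Big\}.
\]
The function $I\mapsto\Top_{|I|}(v)$ is monotone, submodular and integral. So this set is an integral polymatroid intersected with an integral box, and its vertices are integral~\cite{Edm}. Take a random integer point $u'$ of it with mean $u/\theta$. Distribute the jobs according to $u$, and then keep a uniform set of $u'_i$ jobs on each machine $i$. Given the first step, the second divides the load vector by $\theta$ in expectation. By Jensen's inequality, $\Psi(u)/\theta\le\E\Psi(u')\le\Psi(v)$.
\end{proof}

\begin{theorem}\label{thm:norms}
For every $\eps>0$ there is an $m^*$ such that the following holds for every fixed $m\ge m^*$ and every symmetric norm on $\mathbb{R}^m$. For SN with general scenarios, random assignment is a $\rho$-approximation in expectation, and it is NP-hard to approximate within $(1-\eps)\rho$.
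\end{theorem}
\begin{proof}
Consider one scenario, and let $p$ be the load vector of an assignment that is optimal for it alone. Merge the jobs that share a machine in that assignment. By~\eqref{eq:merge}, with $\xi_j$ a uniform coordinate vector, merging does not decrease the expected cost of random assignment. That cost is therefore at most $\E\|Z(p)\|\le\rho\|p\|$. Summing over the scenarios gives the upper bound.

For the lower bound let $\eps'=\eps/4$, and choose a rational $p\neq 0$ with $\E\|Z(p)\|\ge(1-\eps')\rho\|p\|$. Take an instance from Theorem~\ref{thm:gap} for $\eps'$. Replace each scenario by $m!$ general scenarios, one for each way of giving the sizes $p_1,\dots,p_m$ to its $m$ jobs. All other jobs get size $0$. A perfect assignment now costs $\|p\|$ in every scenario. In the second case of Theorem~\ref{thm:gap}, consider an original scenario with $\E\,\theta(Z,v)\le1+\eps'$. By Lemma~\ref{lem:fan}, its replacements have average cost $\Psi(v)\ge\E\Psi(Z)/(1+\eps')$. The gap is thus at least $(1-\eps')^2\rho/(1+\eps')>(1-\eps)\rho$.
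\end{proof}

For the standard objectives, unit jobs are already the worst case, and subset scenarios suffice.

\begin{corollary}\label{cor:std}
Consider the sum over subset scenarios of the makespan, of the $\ell_q$ norm for a fixed $q\ge1$, or of the total completion time. Random assignment achieves the respective ratios
\[
(1+o(1))\frac{\ln m}{\ln\ln m},\qquad(\E\,\Pi^q)^{1/q},\qquad\frac32 .
\]
For every $\eps>0$ and every sufficiently large fixed $m$, improving any of them by a factor $1-\eps$ is NP-hard, even for unit jobs that have a perfect assignment.
\end{corollary}
\begin{proof}
For the makespan, monotonicity gives $\rho=\E\|Z\|_\infty$, which is $(1+o(1))\ln m/\ln\ln m$~\cite{RS}. Theorem~\ref{thm:gap} matches this.

For $\ell_q$, H\"older's inequality bounds $Z(p)_i^q$ by $Z_i^{q-1}$ times the sum of $p_j^q$ over the jobs on machine $i$. By symmetry among the jobs, $\E\|Z(p)\|_q^q\le\|p\|_q^q\,\E Z_1^q$. A binomial variable is dominated in convex order by the Poisson variable of the same mean, so $\rho\le(\E\,\Pi^q)^{1/q}$. Conversely, the fraction of entries of $Z$ equal to $s$ tends in probability to $\Pr[\Pi=s]$. So $\E\|Z\|_q\ge(1-o(1))(m\,\E\,\Pi^q)^{1/q}$, and Theorem~\ref{thm:gap} applies again.

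For the total completion time, the upper bound is in~\cite{Bos}. A scenario of $m$ unit jobs with load vector $v$ costs $(\|v\|_2^2+m)/2$. This is $m$ for a perfect assignment. Since $\E\,\Pi^2=2$, Theorem~\ref{thm:gap} for the $\ell_2$ norm gives a gap arbitrarily close to $3/2$.
\end{proof}

\section{Minimizing Sum of Makespans}\label{sec:makespans}

The instances above have far more scenarios than machines. When there are fewer scenarios than machines, it pays to look at them. In this section $m$ is part of the input, and we find the best ratio as a function of $k$.

\begin{theorem}\label{thm:k}
For every $\eps>0$ it is NP-hard to distinguish the following cases, for unit jobs and $k$ subset scenarios, with $k$ and $m$ part of the input.
\begin{enumerate}
\item There is a perfect assignment.
\item Every assignment has makespan at least $(1-\eps)\ln k/\ln\ln k$ in all but an $\eps$ fraction of the scenarios.
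\end{enumerate}
Consequently, for every $\eps>0$, SM is NP-hard to approximate within $(1-\eps)\ln k/\ln\ln k$.
\end{theorem}

The same bound follows for the median makespan, for any other fixed positive quantile, and hence for the maximum.

\subsection{A Reduction with Few Scenarios}

A given set of $B$ slots with distinct labels is selected with probability about $B^{-B}$. We can afford only about $B^B$ functions $h$, and nearly all of them must overload some machine. The danger is an assignment for which all machines are overloaded by the same few functions. To prevent this, we shift $h$ by an amount that depends on the index of the label.

We use a standard hash family. Let $R\ge2$ be a power of two and $0<\beta<1$. There are explicit functions $c_y:[N]\to\F_R$, indexed by strings $y$ of $O(\log(R\beta^{-1}\log N))$ bits, such that
\begin{equation}\label{eq:hash}
\Pr\nolimits_y[c_y(b)=c_y(b')]\le1/R+\beta\qquad\text{for all }b\ne b'.
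\end{equation}
To see this, take the smallest field of characteristic two with at least $R\lceil\log_2N\rceil/\beta$ elements. Read the bits of $b$ as the coefficients of a polynomial over this field. For a pair $y=(y_1,y_2)$ of field elements, apply a fixed $\F_2$-linear map onto $\F_R$ to the product $y_2\,b(y_1)$.

The shifts come from the generator of Nisan and Wigderson~\cite{NW}, as analyzed by Trevisan~\cite{Tre}. We need that this analysis still works when every output bit is computed from a different source, however the sources depend on each other. The proof is in the appendix.

\begin{lemma}\label{lem:nw}
Let $M$ be sufficiently large and $K=2^{5M}$. There are $d=O(\sqrt M\log M)$ and functions $o_1,\dots,o_M:\{0,1\}^d\times[K]\to\{0,1\}$, computable in time polynomial in $M$, with the following property. Let $z_1,\dots,z_M\in[K]$ be jointly distributed, each taking every value with probability at most $2^{-3M}$. Let $y$ be uniform and independent of them. Then $(y,o_1(y,z_1),\dots,o_M(y,z_M))$ is within total variation distance $M^{-2}$ of uniform.
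\end{lemma}

We also need {\sc Label Cover} with subconstant value. Moshkovitz and Raz~\cite{MR} give an absolute constant $c_0\ge1$ such that, for $1/\ln n\le\zeta\le1/2$, {\sc 3-Sat} of size $n$ reduces to a projection game with $\zeta^{-c_0}$-bit labels. Its value is $1$ if the formula is satisfiable, and at most $\zeta$ otherwise. The time is polynomial in $n$ and the alphabet size. Dinur and Steurer~\cite[Corollary~1.3]{DS} show that repeating a projection game of value at most $\zeta$ in parallel $j$ times gives value at most $(4\zeta)^{j/4}$. Take $\zeta=(\ln n)^{-1/(4c_0)}$ and a constant $j$. For every constant $a$ and large $n$, this is a polynomial-time reduction to {\sc Label Cover} with $r\le(\ln n)^{1/3}$ and value either $1$ or at most $(\ln n)^{-a}$.

\begin{proof}[of Theorem~\ref{thm:k}]
We use the construction of Section~\ref{sec:red} with a constant $\delta\le\eps/9$. Asymptotic notation now refers to $n\to\infty$. Apply Lemma~\ref{lem:system} with $D=\lceil\ln^3n\rceil$ to the instance just described, with $a$ large enough. Then $N_0=n^{o(1)}$ and $|T|\le n^{c_1}$, where $c_1$ depends only on $\delta$. For a constant $C$ to be chosen below, put
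\[
B=\lceil C\ln n/\ln\ln n\rceil,\qquad R=A/\gamma,\qquad M=R\log_2R,\qquad K=2^{5M},\qquad m=N .
\]
For large $n$ we have $D\ge L^2/\gamma^2$. Also $R$ is a power of two, $R=O(B)$ and $M=O(\log n)$. So there are polynomially many jobs and machines.

Group the functions of Lemma~\ref{lem:nw} into $R$ blocks of $\log_2R$ bits. This gives functions $O_u(y,z)\in\F_R$, one for each $u\in\F_R$. Fix a surjection $\tau:\F_R\to[L]$. For a label $b$ of index $z$, define
\[
h(b)=\tau\big(f(g(b))+O_{g(b)}(y,z)\big).
\]
Here $g$ ranges over the family~\eqref{eq:hash} with $\beta=1/R$, $y$ over $\{0,1\}^d$, and $f$ over the $R^B$ polynomials of degree less than $B$ over $\F_R$. We list one scenario for each frame and each triple $(g,y,f)$.

There are $n^{o(1)}$ pairs $(g,y)$. Hence $B\le\ln k\le B\ln R+c_2\ln n$ for large $n$, where $c_2$ does not depend on $C$. Since $B\ln B=(C+o(1))\ln n$, the number $k$ is polynomial in $n$, and
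\[
\frac{\ln k}{\ln\ln k}\le\frac{\ln k}{\ln B}\le\Big(1+\frac{c_2}{C}+o(1)\Big)B .
\]
Choose $C$ so that $B\ge(1-\eps)\ln k/\ln\ln k$ for large $n$.

A satisfiable formula gives a perfect assignment by Lemma~\ref{lem:yes}. Otherwise, fix any assignment and take the pieces of Lemma~\ref{lem:pieces}. Delete from each piece every slot whose label collides under $g$ with a different label of that piece. Each slot is deleted with probability at most $2A/R=2\gamma$. By Markov's inequality, for all but an $8\delta$ fraction of the choices of the frame and $g$, the pieces still cover $(1-\delta)LN$ slots. Fix such a choice.

The pieces with fewer than $B$ slots cover at most $(1+3\gamma)LN/4$ slots. So at least $LN/(2A)$ pieces have $B$ or more slots. In each of them, choose at most $B$ labels that together carry at least $B$ of its slots. These labels have distinct images under $g$. Let $U\subseteq\F_R$ be the set of images. For $u\in U$, let $l_u$ and $z_u$ be the position and the index of the label with image $u$. Call $(U,(l_u)_{u\in U})$ the \emph{pattern} of the piece.

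There are at most $(L+1)^R\le2^M$ patterns. Choose a uniform piece among those with the most frequent pattern. An index occurs in only $LN_0$ slots, so each $z_u$ takes any given value with probability at most
\[
LN_0\cdot\frac{2A\cdot2^M}{LN}=2A\cdot2^{-4M}\le2^{-3M}.
\]
Apply Lemma~\ref{lem:nw}, with source $z_u$ for the bits of block $u\in U$ and uniform sources for all other bits. It shows that $(y,(O_u(y,z_u))_{u\in U})$ is within distance $M^{-2}$ of uniform. In particular, its support contains all but an $M^{-2}$ fraction of $\{0,1\}^d\times\F_R^U$.

Fix $w_u\in\tau^{-1}(l_u)$ for each $u\in U$. Since $|U|\le B$, the point $(y,(w_u-f(u))_{u\in U})$ is uniform when $y$ and $f$ are. With probability at least $1-M^{-2}$ it lies in that support. In this event some piece has $f(u)+O_u(y,z_u)=w_u$ for all $u\in U$. Then at least $B$ of its slots are selected, and the makespan is at least $B$. The exceptional scenarios form a fraction at most $8\delta+M^{-2}\le\eps$.
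\end{proof}

\subsection{A Deterministic Approximation Algorithm}

The order of magnitude in the next theorem is known from {\sc Vector Scheduling}~\cite{HS,IKKP}. We give a short proof by standard rounding, because we need the leading constant and a guarantee for each scenario.

\begin{theorem}\label{thm:alg}
For $k$ general scenarios and any $m$, one can find in deterministic polynomial time an assignment whose makespan in each scenario is at most $(1+o(1))\ln k/\ln\ln k$ times the optimum for that scenario alone. Here $o(1)$ refers to $k\to\infty$.
\end{theorem}
\begin{proof}
We may assume $m\le|J|$. Scale each nonzero scenario by the larger of its largest job and its average machine load. This is a lower bound on its optimum. Each job becomes a vector $a_j\in[0,1]^k$, and every coordinate has total at most $m$.

Suppose that a set of these vectors has total at most $\mu s$ in every coordinate, and let $y\ge2$ be an integer. We can split the set into $s$ parts whose loads are all at most
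\begin{equation}\label{eq:split}
\big(\ln(sk)+\mu(y-1)\big)/\ln y .
\end{equation}
To do so, consider the sum, over all parts and coordinates $S$, of the product of $1+(y-1)a_{jS}$ over the jobs $j$ in the part. For a uniform random split its expectation is at most $sk\,e^{\mu(y-1)}$. The method of conditional expectations finds a split that does as well. Now~\eqref{eq:split} follows from $y^a\le1+(y-1)a$ for $a\in[0,1]$.

We reduce the number of machines in two steps. If $m>k$, form $g=\lfloor m/k\rfloor$ groups of $k$ machines. The linear program that assigns jobs fractionally to groups, with all loads at most $m/g\le2k$, is feasible. A vertex solution splits at most $gk$ jobs. Give at most $k$ of these to each group. Whether or not $m>k$, we now have subproblems with $m'\le k$ machines and totals at most $3m'$.

Let $b=\lceil\ln k\rceil$. If $m'>b$, form $\lfloor m'/b\rfloor$ groups of $b$ machines, and apply~\eqref{eq:split} with $\mu=6b$ and $y=2$. Each group receives load at most $8b/\ln2\le12b$. We now have subproblems with $m''\le b$ machines and totals at most $12m''$. Finally, apply~\eqref{eq:split} with $s=m''$, $\mu=12$ and $y=\lceil\ln k/\ln\ln k\rceil$. Every load is then at most $(1+o(1))\ln k/\ln\ln k$.
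\end{proof}

\section{Epilogue}

On many machines, the worst-case ratio of random assignment cannot be improved by a constant factor in polynomial time, unless P${}={}$NP. This remains so when one assignment is optimal for all scenarios, and when the algorithm may give up on most of them. Better guarantees must therefore use further restrictions, such as few machines, few scenarios or independence between jobs.

Several questions remain. Our bounds are asymptotic in $m$ and do not give the value of the threshold for two machines. Theorem~\ref{thm:norms} uses processing times that depend on the scenario. With subset scenarios an algorithm can separate jobs by size, and we do not know whether this helps for some norm outside Corollary~\ref{cor:std}. Finally, the instances of Theorem~\ref{thm:k} have many more machines than scenarios. Is the same ratio NP-hard when $k$ and $m$ are equal?

\appendix
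\section{Deferred Proofs}

Notation introduced in each of these proofs is local to it.

\begin{proof}[of Lemma~\ref{lem:system}]
Choose an integer $s\ge1$ with $(3/4)^s\le\gamma$, and put $\eta=1/(s4^{4s}D^5)$ and $\kappa=\eta^2/8$. We first build a system with four variables per test. It is tiled if the value is $1$, and no labeling passes an $\eta$ fraction of its tests if the value is below $\eta^5/512$. Then we take its $s$-fold product. The first step uses secret sharing and a masked random linear combination, a device familiar from zero-knowledge proofs such as~\cite{Lig}.

\smallskip\noindent{\em The tests.}
Let $\F=\F_q$ for a prime $q$ with $5r/\kappa^2<q-1=O(r/\kappa^2)$. For an edge $e$, let $n_e$ be the multilinear polynomial in $2r$ variables that is $0$ on the Boolean points in the relation of $e$, and $1$ on the other Boolean points. Define
\[
\Phi_e(y)=\big(y_1,\dots,y_{2r},\ y_1^2-y_1,\dots,y_{2r}^2-y_{2r},\ n_e(y)\big)\in\F^{4r+1}.
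\]
Let $\mathcal C$ be the linear space of $(4r+1)$-tuples of polynomials in $X$ whose first $2r$ entries have degree at most $1$, and whose other entries have degree at most $2r$ and vanish at $0$. For $y,w\in\F^{2r}$,
\begin{equation}\label{eq:code}
\Phi_e(y+Xw)\in\mathcal C\quad\Longleftrightarrow\quad y\text{ is Boolean and satisfies }e .
\end{equation}
For all vertices $u$, edges $e$ and $\xi,\lambda\in\F^*=\F\setminus\{0\}$, we have variables $a_{u,\xi}\in\F^r$, $b_{e,\xi}\in\F^{4r+1}$ and $G_{e,\lambda}\in\mathcal C$. For each edge $e=(u,v)$ and each pair $(\xi,\lambda)$, a test checks that
\[
G_{e,\lambda}(\xi)=b_{e,\xi}+\lambda\,\Phi_e(a_{u,\xi},a_{v,\xi}).
\]
In a view, $a_{u,\xi}$, $a_{v,\xi}$ and $G_{e,\lambda}$ are free and determine $b_{e,\xi}$. So there are $q^{2r}|\mathcal C|$ views. Evaluation at $\xi$ maps $\mathcal C$ linearly onto $\F^{4r+1}$, so the labels of $b_{e,\xi}$ also occur equally often.

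\smallskip\noindent{\em Tiling.}
Let $\sigma$ satisfy all edges. For $(w,w',\mu)\in\F^r\times\F^r\times\mathcal C$, left vertices $u$ and right vertices $v$, set
\[
a_{u,\xi}=\sigma(u)+\xi w,\quad a_{v,\xi}=\sigma(v)+\xi w',\quad b_{e,\xi}=\mu(\xi),\quad
G_{e,\lambda}=\mu+\lambda\,\Phi_e(\sigma(u)+Xw,\sigma(v)+Xw').
\]
By~\eqref{eq:code} this is a valid labeling, and it passes every test. Since $\xi\ne0$, its restriction to any test determines $w$ and $w'$, and then $\mu$. Hence these $q^{2r}|\mathcal C|$ labelings tile the system.

\smallskip\noindent{\em Decoding.}
Suppose that a labeling passes an $\eta$ fraction of the tests. Call an affine map $\F\to\F^r$ a \emph{candidate} for vertex $u$ if it equals $a_{u,\xi}$ for at least $\kappa(q-1)$ values of $\xi$. Distinct affine maps agree in at most one point. If there were $\lceil2/\kappa\rceil$ candidates, their agreement sets would cover at least $2(q-1)-\frac12(3/\kappa)^2>q-1$ points. So each vertex has at most $2/\kappa$ candidates.

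At least an $\eta/2$ fraction of the edges have at least an $\eta/2$ fraction of their tests passed. Fix such an edge $e=(u,v)$. For independent uniform $\xi,\lambda,\lambda'$, the tests $(\xi,\lambda)$ and $(\xi,\lambda')$ both pass with probability at least $\eta^2/4=2\kappa$, by Cauchy--Schwarz. The event $\lambda=\lambda'$ has probability at most $\kappa$. So for some $\lambda\ne\lambda'$, both tests pass for at least $\kappa(q-1)>2r$ values of $\xi$. At these values,
\[
F=(G_{e,\lambda}-G_{e,\lambda'})/(\lambda-\lambda')\in\mathcal C
\]
satisfies $F(\xi)=\Phi_e(a_{u,\xi},a_{v,\xi})$. Write the first $2r$ entries of $F$ as $y+Xw$. Its two halves are candidates for $u$ and $v$. Moreover, $F$ and $\Phi_e(y+Xw)$ have degree at most $2r$ and agree at more than $2r$ points, so they are equal. By~\eqref{eq:code}, $y$ satisfies $e$.

Label each vertex by the value at $0$ of a random candidate, using an arbitrary label if there is no candidate or this value is not Boolean. In expectation this satisfies at least a fraction $(\eta/2)(\kappa/2)^2=\eta^5/512$ of the edges. This completes the first step.

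\smallskip\noindent{\em The product.}
The tests of the final system are the $s$-tuples $(t_1,\dots,t_s)$ of old tests. Such a test reads the $Q=4^s$ variables $(x_1,\dots,x_s)$ in which each $x_i$ is read by $t_i$. Labels and views are $s$-tuples of old labels and views. All labels still occur equally often, and products of tiling labelings tile the product.

Suppose that the value is below $\eta^5/512$, and let sets $H_x$ of size at most $D$ be given. Consider a view $(\alpha_1,\dots,\alpha_s)$ that has its label in $H_x$ for more than $\gamma4^s\ge3^s$ of its variables $x$. Then for some coordinate $i$, all four variables of $t_i$ occur as $i$th components of these variables. We say that the test is \emph{caught at $i$}.

Fix $i$ and the tests $t_j$ for $j\ne i$. For an old variable $x_i$, let $H'_{x_i}$ consist of the $i$th components of the labels in all sets $H_{(x_1,\dots,x_s)}$ in which $x_j$ is read by $t_j$ for $j\ne i$. This set has at most $4^sD$ elements and does not depend on $t_i$. If the test is caught at $i$, then $t_i$ has a view with all four labels in the sets $H'$. A labeling drawn uniformly from these sets, and arbitrarily where they are empty, passes $t_i$ with probability at least $(4^sD)^{-4}$. So at most an $\eta(4^sD)^4$ fraction of the choices of $t_i$ give a test caught at $i$. Summing over $i$ gives the fraction $s\eta(4^sD)^4=1/D$, as required.

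Finally, $|T|=(|E|(q-1)^2)^s$ and $N_0=q^{O(sr^2)}$. For fixed $\gamma$ we have $q\le(rD)^{O(1)}$ and $\eta^5/512\ge D^{-O(1)}$. So a sufficiently large $c$ satisfies all the claims.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:nw}]
Let $\nu=M^{-3}$. Take the family~\eqref{eq:hash} on the domain $[K]$, with $R=2$ and $\beta=\nu^2/4$. Its functions are indexed by strings $w$ of $\lambda=O(\log M)$ bits. Put $\chi_z(w)=(-1)^{c_w(z)}$. Under the uniform measure on $w$, the $\chi_z$ are unit vectors with pairwise inner products at most $\nu^2/2$. Suppose that $n$ of them have inner product greater than $\nu$ with one unit vector. Taking the squared norm of their sum gives $n^2\nu^2\le n+n^2\nu^2/2$, so $n\le2/\nu^2$.

Choose a prime $p$ with $\sqrt M\le p=O(\sqrt M)$. For large $M$ we have $\lambda\le p$. Index the $d=\lambda p$ bits of $y$ by $[\lambda]\times\F_p$. Let $S_1,\dots,S_M$ be the graphs over $[\lambda]$ of distinct affine functions on $\F_p$. Each has $\lambda$ elements, and any two share at most one. Define $o_j(y,z)=c_w(z)$, where $w$ is the restriction of $y$ to $S_j$.

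Write $b_j=o_j(y,z_j)$, and suppose that $(y,b_1,\dots,b_M)$ has distance more than $M^{-2}$ from uniform. By the triangle inequality, there is a $j$ for which $(y,b_1,\dots,b_j)$ has distance more than $\nu$ from $(y,b_1,\dots,b_{j-1})$ followed by a uniform bit. Hence some function $F$ with values $\pm1$ satisfies
\[
\E\big[(-1)^{b_j}F(y,b_1,\dots,b_{j-1})\big]>2\nu .
\]
Fix the bits of $y$ outside $S_j$ so that this inequality still holds. For each outcome of $(z_1,\dots,z_M)$, the value of $F$ is now a function of the restriction $w$ of $y$ to $S_j$. Each $b_i$ with $i<j$ depends on at most one bit of $w$, whose location is fixed. So at most $4^M$ different functions of $w$ arise.

With probability at least $\nu$ over the outcome, the function that arises has inner product greater than $\nu$ with $\chi_{z_j}$. Thus, with probability at least $\nu$, the source $z_j$ lies in a fixed set of at most $2\cdot4^M/\nu^2$ indices. By assumption, that set has probability at most $2^{1-M}M^6$. This is less than $\nu$ for large $M$, a contradiction.
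\end{proof}

\end{document}
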